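# The sharp range of an eigenvalue criterion for traveling and modulated waves in inhibition stabilized networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habib and Veltz stated that eigenvalues alone decide the stability of traveling waves in a two population neural field, and conjectured the same for modulated waves. We determine how far this criterion extends for Gaussian kernels of widths $\sigma_e,\sigma_i$, time scale ratio $\tau$, smooth increasing firing rates, and waves whose limits are stable for the space clamped model. For traveling waves with an algebraically simple zero eigenvalue, it holds in every network if and only if $\sigma_i^2\le\min(1,\tau)\sigma_e^2$. In this range it also holds for modulated waves. For equal widths and every $\tau<1$, we construct an inhibition stabilized network with an unstable modulated pulse whose Floquet eigenvalues satisfy the hypotheses of the conjecture. For equal widths the conjecture is therefore true exactly when $\tau\ge1$. The firing rates of the counterexamples are constructed and are not logistic.

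## 1. Introduction

Waves of activity are observed in the visual cortex [2]. This area is thought to operate as an inhibition stabilized network (ISN), in which the excitatory cells would be unstable without feedback inhibition [3]. Harris and Ermentrout [4] computed fronts, pulses and modulated pulses in a neural field of this type, and Habib and Veltz [1] took up their stability theory. Theorem 1 of [1] states that a traveling wave is stable as soon as the *eigenvalues* of its linearization are stable. Conjecture 1 of [1] is the analogous statement for modulated waves.

The proof of that theorem uses, in its Lemma 3, that the linearized coupling tends to zero at infinity. This is false when the firing rate has positive slope at the limits of the wave, so the essential spectrum is left uncontrolled. The criterion might survive all the same. Stability of the space clamped equilibria could force the essential spectrum to be stable, or unstable essential spectrum could always come with unstable eigenvalues.

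We show that the first possibility occurs for Gaussian kernels when $\sigma_i^2\le\min(1,\tau)\sigma_e^2$, and that at every other point of parameter space some ISN has a front violating the criterion. Our main construction disproves the conjecture for $\sigma_e=\sigma_i$, the connectivity simulated in [1], and every $\tau<1$. The counterexamples use the freedom in the firing rate allowed by the hypotheses of [1].

The role of the essential spectrum and of exponential weights is classical [5]. The closest earlier work is that of Sandstede and Scheel [6, 7], who studied reaction-diffusion pulses and fronts whose rest states destabilize, under spectral hypotheses on a given wave. Fronts with a Turing unstable wake also occur in the nonlocal Fisher equation [8].

For neural fields with smooth firing rates, fronts and pulses were constructed in [9, 10, 11], in models with one nonlinear population. Breathing waves with two populations were studied for a Heaviside rate in [14]. We know of no earlier modulated pulse of the smooth two population model whose Floquet eigenvalues have been located rigorously. We borrow the Evans functions of step firing rates from [12], the idea that an input gradient can make a front oscillate from [13], and the time change of the frozen equation from [1].

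Section 2 presents the model, Section 3 describes the examples informally, and Section 4 states the results. Section 5 proves the positive result. Section 6 studies the leading edge of a fast wave. Fronts, pulses and modulated pulses are constructed in Sections 7, 8 and 9, and Section 10 is a discussion.

## 2. The neural field model

For $\mathbf u=(u,v)$ on the real line, we consider
$$
\begin{aligned}
u_t&=-u+S(a_{ee}K_e*u-a_{ei}K_i*v-\theta_e),\\
\tau v_t&=-v+S(a_{ie}K_e*u-a_{ii}K_i*v-\theta_i).
\end{aligned}\tag{1}
$$
The following hypotheses are granted throughout.

**Hypothesis 1.** $S\in C^\infty(\mathbb R,[0,1])$ is increasing with bounded derivatives, and $a_{jk}>0$.

**Hypothesis 2.** $K_j$ is the centered Gaussian density of variance $\sigma_j^2$. We scale space so that $\sigma_e=1$.

A *network* is a choice of $S$, $a_{jk}$ and $\theta_j$. At a constant equilibrium, let $S_e',S_i'$ be the slopes of $S$ at the two inputs, and put $G_e=a_{ee}S'_e$, $G_i=a_{ii}S'_i$, $G_\times=a_{ei}a_{ie}S_e'S_i'$. The linearization is a Fourier multiplier $\mathbf J$ whose symbol satisfies
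$$
\tau\operatorname{tr}\mathbf J(k)=\tau(G_e\hat K_e-1)-1-G_i\hat K_i,\qquad
\tau\det\mathbf J(k)=(1-G_e\hat K_e)(1+G_i\hat K_i)+G_\times\hat K_e\hat K_i.\tag{2}
$$
The equilibrium is *clamped stable* if $\mathbf J(0)$ is Hurwitz, meaning that its eigenvalues have negative real part. A network is an *ISN* if it has exactly three constant equilibria $\mathbf u_1,\mathbf u_2,\mathbf u_3$, with $u_1<u_2<u_3$, if $\mathbf u_1$ and $\mathbf u_3$ are clamped stable, and if $G_e>1$ at $\mathbf u_3$.

For the constructions we allow two firing rates $\mathbf s(\mathbf I)=(s_e(I_e),s_i(I_i))$ and write
$$
\mathbf u_t=\mathbf L_0\big(\mathbf s(\mathbf W\mathbf u)-\delta\mathbf u\big),\qquad
\mathbf W\mathbf u=\mathbf a\begin{pmatrix}K_e*u\\K_i*v\end{pmatrix},\qquad \mathbf L_0=\operatorname{diag}(1,\tau^{-1}).\tag{3}
$$
Here $\delta>0$, the first column of $\mathbf a$ is positive, and the second is negative.

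**Lemma 1.** Let $s_e,s_i$ be smooth, increasing, and bounded with all their derivatives. After an affine change of $\mathbf u$ and a rescaling of time, (3) has the same equilibria as a network (1) with the same kernels and $\tau$, and coincides with it in an $L^2$ neighborhood of every wave.

*Proof.* Rescale time by $\delta$. Choose $b>0$ with $b|s_j|/\delta<1/10$, and take $(\frac14+bu,\frac34+bv)$ as new unknown. When the new unknown takes values in $[-1,2]^2$, we have $|\mathbf W\mathbf u|\le C$ for some $C$. Choose $S$ with $S=\frac14+bs_e/\delta$ and $S(\cdot+3C)=\frac34+bs_i/\delta$ on $[-C,C]$, and choose the thresholds accordingly. Equilibria and waves take values in $[0,1]^2$, and $\mathbf W$ maps $L^2$ to $L^\infty$. ∎

## 3. Informal description of the examples

A small jump of the firing rate, placed at distance $O(\varepsilon)$ from the rest level, drives a wave of speed $1/\varepsilon$. This wave has a leading edge of width $O(1)$, behind which it follows the space clamped model. In an exponentially weighted space, the spectrum is determined by the edge. The essential spectrum in $L^2$ is determined by the limits, and we can choose these independently.

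To obtain modulation, we put an excitatory and an inhibitory jump at nearly the same place, so that the edge has a double zero eigenvalue. A weak jump far ahead leaves a ramp in the input, which turns this eigenvalue into an imaginary pair. A local minimum of the input then lets us choose the sign of the Lyapunov coefficient. Finally, we give the rest state a Turing instability of very short wavelength. The unstable mode crosses the pulse almost unchanged, so it creates no eigenvalue.

## 4. Notations and main results

### 4.1. Notations

We write $\xi=x-\bar ct$ with $\bar c>0$, and $\partial=\partial_\xi$. A *traveling wave* is a profile $\bar{\mathbf v}(\xi)$ with $0\ne\partial\bar{\mathbf v}\in L^2$. A *modulated wave* is a $T$-periodic profile $\tilde{\mathbf v}(\xi,t)$ such that $\partial\tilde{\mathbf v}$ and $\partial_t\tilde{\mathbf v}$ are linearly independent and continuous in $t$ with values in $L^2$. In both cases the limits at $\xi=\pm\infty$ are constant equilibria, and the wave is a *pulse* if they are equal.

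We denote by $\mathbf A$ the linearization about a traveling wave in the wave frame. For a modulated wave, $\mathbf U(t,s)$ is the linearized evolution and $\mathbf S=\mathbf U(T,0)$. A traveling wave is also regarded as $T$-periodic, with $\mathbf S=e^{T\mathbf A}$.

Let $X_a=\{\varphi:e^{a\xi}\varphi\in L^2\}$ and $X=X_1$. The Fourier transform of $\varphi\in X_a$ lives on the line $\operatorname{Im}k=a$. We use two standard facts.

- **(F1)** A symbol that is bounded and analytic on $a\le\operatorname{Im}k\le b$ defines multipliers on $X_a$ and $X_b$ that agree on $X_a\cap X_b$. If it has one simple pole $k_1$ inside the strip and is bounded away from it, the two images differ by a constant vector times $e^{ik_1\xi}$.
- **(F2)** The largest real part of an eigenvalue of $ick+\mathbf J(k)$ is subharmonic in $k$ [21] and bounded on horizontal strips. It therefore obeys the three lines inequality.

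**Definition 1.** A traveling wave satisfies the *eigenvalue condition* if, on $L^2$, zero is an algebraically simple eigenvalue of $\mathbf A$ and all other eigenvalues lie in a half-plane $\operatorname{Re}\lambda\le-\lambda_0<0$. A modulated wave satisfies it if, on $L^2$, $1$ is an eigenvalue of $\mathbf S$ of geometric and algebraic multiplicity two and all other eigenvalues lie in a compact subset of the open unit disk.

These are the spectral hypotheses of [1], strengthened for traveling waves by algebraic simplicity.

**Definition 2.** A wave is *stable* if solutions starting close to it in $L^2$ stay close and converge exponentially to one of its space-time translates. It is *unstable* if there is $\epsilon_0>0$ such that some solutions starting arbitrarily close to it reach $L^2$ distance $\epsilon_0$ from the set of all its translates.

### 4.2. The sharp range for traveling waves

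**Theorem 1.** Assume that
$$\sigma_i^2\le\min(1,\tau)\,\sigma_e^2.\tag{4}$$
In any network, a traveling or modulated wave that has clamped stable limits and satisfies the eigenvalue condition is stable.

**Theorem 2.** Assume that (4) fails. There is an ISN with an unstable traveling front, joining $\mathbf u_3$ to $\mathbf u_1$, that satisfies the eigenvalue condition.

### 4.3. Modulated pulses

**Theorem 3.** Let $\sigma_e=\sigma_i$ and $0<\tau<1$. There is an ISN with an unstable modulated pulse $\tilde{\mathbf v}$ that satisfies the eigenvalue condition. All derivatives of $\tilde{\mathbf v}-\mathbf u_3$, including that of order zero, are continuous in $t$ with values in $L^2$. There is also an ISN with an unstable traveling pulse on $\mathbf u_3$ that satisfies the eigenvalue condition.

The conjecture in [1] asks that $\tilde{\mathbf v}\in H^2_{per}([0,T],H^1)$. When $S>0$ no wave vanishes at infinity, so we read this modulo the rest state. With this reading, Theorems 1 and 3 give the following.

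**Corollary.** Let $\sigma_e=\sigma_i$. Conjecture 1 of [1] holds for all pulses on clamped stable states, in all networks, if and only if $\tau\ge1$.

## 5. Stability and the limit states

**Lemma 2.** Under (4), a clamped stable equilibrium has $\mathbf J(k)$ Hurwitz for every real $k$.

*Proof.* We have $0<\hat K_e\le\hat K_i\le1$ and $\tau G_e-G_i<1+\tau$. Hence $\tau\operatorname{tr}\mathbf J(k)\le\hat K_e(\tau G_e-G_i)-1-\tau<0$. With $x=1/\hat K_e-1$ and $y=1/\hat K_i-1$, formula (2) gives
$$
\frac{\tau\det\mathbf J(k)}{\hat K_e\hat K_i}=\tau\det\mathbf J(0)+xy+(1+G_i)x-(G_e-1)y.\tag{5}
$$
Convexity of the exponential and (4) give $y\le\tau x$. Since $1+G_i>\tau(G_e-1)$, the right side of (5) is positive. ∎

Theorem 1 follows from Lemma 2 and the next proposition, whose proof is classical [15].

**Proposition 1.** If $\mathbf J(k)$ is Hurwitz for all real $k$ at both limits of a wave, the eigenvalue condition implies stability.

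*Proof.* Let $\mathbf A_\pm=\bar c\partial+\mathbf J_\pm$ be the limiting operators. Since $\mathbf J_\pm(k)\to-\mathbf L_0$ at infinity, $\|e^{t\mathbf A_\pm}\|\le Ce^{-at}$ for some $a>0$. Let $1_\pm$ be the indicators of the two half-lines. By Duhamel's formula,
$$(\mathbf U(t,0)-e^{t\mathbf A_+})1_+=\int_0^t\mathbf U(t,s)\,\mathbf b(s)\,\mathbf We^{s\mathbf A_+}1_+\,ds,$$
where $\mathbf b(s)$ is a bounded function of $\xi$ that tends to zero at $+\infty$.

The operator $\mathbf We^{s\mathbf A_+}$ is a convolution with an integrable kernel. Approximate this kernel by a continuous compactly supported one, and $\mathbf b(s)$ by a function vanishing near $+\infty$. This shows that the integrand is compact, and so is the integral. The same holds on the left. Thus $\mathbf S^m$ is a compact perturbation of an operator of norm at most $2Ce^{-amT}$, and the essential spectral radius of $\mathbf S$ is less than one.

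By the eigenvalue condition, $L^2=E_0\oplus E_s$, where $E_0$ is tangent to the $C^1$ manifold of translates of the wave, $\mathbf S$ is the identity on $E_0$, and $\|\mathbf S|_{E_s}\|\le\rho<1$ in an equivalent norm. The time $T$ map in the wave frame is $C^2$ on the affine $L^2$ space through the wave [1, Lemma 4], and it fixes this manifold pointwise. Write a nearby state as $\mathbf q+\mathbf w$, with $\mathbf q$ on the manifold and $\mathbf w\in E_s$. Its image $\mathbf q'+\mathbf w'$ satisfies $\|\mathbf w'\|\le(\rho+o(1))\|\mathbf w\|$ and $\|\mathbf q'-\mathbf q\|\le o(1)\|\mathbf w\|$. Iterating proves stability. ∎

**Lemma 3.** If, at one limit $\mathbf u_*$ of a wave, $\mathbf J(k)$ has an eigenvalue with positive real part for some real $k$, the wave is unstable.

*Proof.* The state $\mathbf u_*$ is unstable in $L^2$ by [15, Theorem 5.1.5]. So, for small $\epsilon_0$, there are solutions $\mathbf u_*+\mathbf w(t)$ with $\mathbf w(0)$ arbitrarily small and $\|\mathbf w(t_0)\|=2\epsilon_0$ at some time $t_0$.

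Let $\tilde{\mathbf u}$ be the wave in the fixed frame and $\mathbf w^a=\mathbf w(\cdot-a)$. Send $a$ to the end where the limit is $\mathbf u_*$. The residual of $\tilde{\mathbf u}+\mathbf w^a$ is bounded by $C|\mathbf W(\tilde{\mathbf u}-\mathbf u_*)||\mathbf W\mathbf w^a|$, which tends to zero in $L^2$. By Gronwall's lemma, the solution with data $\tilde{\mathbf u}(0)+\mathbf w^a(0)$ equals $\tilde{\mathbf u}(t_0)+\mathbf w^a(t_0)+o(1)$ at time $t_0$.

For small $\epsilon_0$, the translates within $4\epsilon_0$ of $\tilde{\mathbf u}(t_0)$ form a compact set, while $\mathbf w^a(t_0)$ tends weakly to zero. The distance to the set of translates is therefore at least $2\epsilon_0-o(1)$. ∎

## 6. The leading edge of a fast wave

### 6.1. Edges and their spectrum

An *edge* is a pair of nonnegative, finite, compactly supported measures $\mu_e,\mu_i$. We put
$$
\chi_j(\xi)=\mu_j((\xi,\infty)),\qquad \mathbf Y=\mathbf W\!\int_\xi^\infty\!\chi,\qquad\mathbf m=-\mathbf Y'=\mathbf W\chi .
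$$
The edge is *admissible* if, whenever $\mu_j\neq0$, we have $m_j(-\infty)>0$ and every $\zeta\in\operatorname{supp}\mu_j$ satisfies the following: $Y_j(\zeta)>0$, $m_j(\zeta)>0$, and $Y_j$ takes the value $Y_j(\zeta)$ only at $\zeta$.

To *smooth* a finite atomic edge is to replace each atom by a narrow smooth bump of the same mass. This changes $\mathbf Y$ little in $C^2(\mathbb R)$, so it preserves admissibility.

Let $\mathbf Q_0=\operatorname{diag}(\mu_j/m_j)$. For a smooth edge, let $\mathbf A_0=\partial+\mathbf Q_0\mathbf W$, acting on $X$. For any admissible edge, let $\mathcal E(\nu)$ be the Fredholm determinant of the equation
$$
\mathbf y(\xi)=\int\mathbf L(\xi-\zeta,\nu)\,\mathbf Q_0(d\zeta)\,\mathbf y(\zeta),\qquad \mathbf L(\xi,\nu)=\int_0^\infty\mathbf W(\xi+z)e^{-\nu z}dz ,
$$
where $\mathbf W(\cdot)$ is the matrix kernel of $\mathbf W$.

For a simple eigenvalue of $\mathbf A_0$, let $\varphi$ be an eigenfunction and $\psi$ an eigenfunction of the transpose, with $\int\psi\cdot\varphi=1$. Put
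$$\Theta(\xi)=\psi_e(\xi)\,(\mathbf W\varphi)_e(\xi).$$
First order perturbation theory gives $\Theta(\xi)=-\partial_s\mathcal E/\partial_\nu\mathcal E$, where a point mass $s$ at $\xi$ is added to the first entry of $\mathbf Q_0$. We use this formula to define $\Theta$ for atomic edges.

**Lemma 4.** For a smooth admissible edge, the spectrum of $\mathbf A_0$ in $\operatorname{Re}\nu\ge-\frac12$ consists of the zeros of $\mathcal E$, with multiplicities, and $\mathcal E(0)=0$. The resolvent is bounded on this half-plane outside any neighborhood of the zeros. When an atomic edge is smoothed, $\mathcal E$ converges uniformly on the half-plane, and $\Theta$ converges locally uniformly at each simple zero.

*Proof.* On $X$ we have $(\nu-\partial)^{-1}g=\int_\xi^\infty e^{\nu(\xi-\zeta)}g(\zeta)d\zeta$, with norm at most $2$. The operator $\mathbf Q_0\mathbf W(\nu-\partial)^{-1}$ has a smooth, exponentially localized kernel, so it is trace class, and $\mathcal E$ is the perturbation determinant of $\mathbf A_0$ [17]. Integration by parts shows that this operator has norm $O(1/|\nu|)$, which gives the resolvent bound. Also $\mathbf A_0\chi=0$.

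The kernel $\mathbf L$ is continuous and $O(1/|\nu|)$, locally uniformly in $\xi$. The Fredholm series therefore passes to the limit under weak convergence of $\mathbf Q_0$. ∎

### 6.2. Reading off the firing rate

We look for waves $\bar{\mathbf v}(\xi)=\mathbf z(-\varepsilon\xi)$ of speed $c=1/\varepsilon$. In the variable $t=-\varepsilon\xi$, the operator $\mathbf W$ becomes $\mathbf W_\varepsilon$, with kernels contracted by $\varepsilon$. Given $\gamma>0$, put $w(t)=\min(e^{2t/\varepsilon},e^{-\gamma t})$. For small $\varepsilon$ we have $w(t+\varepsilon z)\le e^{2|z|}w(t)$, and so
$$
|\mathbf W_\varepsilon\mathbf z-\mathbf a\mathbf z|\le C\varepsilon\,w\,\|\dot{\mathbf z}/w\|_\infty.\tag{6}
$$

**Lemma 5.** Fix a smooth admissible edge and $C_0>0$. Let $\eta_0$ and $\varepsilon$ be small, and suppose that
$$
\mathbf z(-\infty)=0,\qquad|\dot{\mathbf z}|\le C_0w,\qquad|\dot{\mathbf z}(t)-\chi(-t/\varepsilon)|\le\eta_0\ \text{ for }t\le2\sqrt\varepsilon.\tag{7}
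$$
Put $\mathbf I=\mathbf W_\varepsilon\mathbf z$. There are smooth nondecreasing functions $f_j$ with
$$f_j(I_j(t)/\varepsilon)=\chi_j(-t/\varepsilon)\qquad\text{for }t\le\sqrt\varepsilon.$$
They vanish below $\theta_->0$ and are constant above $\theta_+$. The numbers $\theta_\pm$ and a bound for $f_j'$ depend only on the edge.

As $\eta_0,\varepsilon\to0$, we have $\mathbf I(-\varepsilon\xi)/\varepsilon\to\mathbf Y$ in $C^2([-R,\infty))$ for every $R$, and $f_j'(I_j/\varepsilon)-\mu_j/m_j\to0$ uniformly on $t\le\sqrt\varepsilon$.

*Proof.* The $\xi$-derivative of $\mathbf I(-\varepsilon\xi)/\varepsilon$ is $-\mathbf W[\dot{\mathbf z}(-\varepsilon\,\cdot)]$. By (7), it is within $C\eta_0+o(1)$ of $-\mathbf m$ on $\xi\ge-\varepsilon^{-1/2}$. Dominated convergence gives the stated $C^2$ convergence.

Admissibility is an open condition in $C^1([-R,\infty))$, and $m_j$ is bounded below on $\xi\le-R$ for large $R$. Hence $I_j$ is strictly monotone near $\operatorname{supp}\mu_j$ and takes the corresponding values nowhere else in $t\le\sqrt\varepsilon$. Define $f_j$ by inverting $I_j$ there, and extend it by constants. ∎

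### 6.3. An edge with a Hopf bifurcation

Let $K_e=K_i=K$, let $n>1$, and take
$$
\mathbf a=\mathbf N=\begin{pmatrix}n+1&-n\\n&1-n\end{pmatrix}.
$$

**Proposition 2.** There is a family of smooth admissible edges $(\mu_e,h\mu_i)$, for $h$ near some $h_0$, with the following properties.

1. $m_j(-\infty)\ge\frac12$ for $j=e,i$.
2. For some $\nu_0>0$, the spectrum of $\mathbf A_0$ in $\operatorname{Re}\nu\ge-\nu_0$ consists of three simple eigenvalues $0,\nu(h),\overline{\nu(h)}$. Moreover $\nu(h_0)=ik_0$ with $k_0>0$, and $\operatorname{Re}\nu'(h_0)\ne0$.
3. $Y_e$ has a nondegenerate local minimum $\xi_*$ between two components of $\operatorname{supp}\mu_e$. At every other point of the same level, $Y_e'\ne0$. For the eigenvalue $\nu(h)$, we have $\operatorname{Re}\Theta(\xi_*)\ne0$.

*Proof.* Put $\bar K(x)=\int_x^\infty K$, $\Lambda(x)=\int_x^\infty\bar K$ and $L(x,\nu)=\int_0^\infty K(x+z)e^{-\nu z}dz$. Then $L(x,0)=\bar K(x)$ and $\partial_\nu L(x,0)=-\Lambda(x)$. The function
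$$F(\nu)=\tfrac12-L(0,\nu)=\int_0^\infty K(z)(1-e^{-\nu z})\,dz$$
has a simple zero at $0$, has positive real part elsewhere in $\operatorname{Re}\nu\ge0$, and tends to $\frac12$ at infinity.

**Step 1: two atoms.** Place an excitatory atom of mass $1$ at $0$ and an inhibitory atom of mass $h$ at $d>0$, with $(h,d)$ near $(1,0)$. The inputs are
$$
Y^0_e=(n+1)\Lambda(\xi)-nh\Lambda(\xi-d),\qquad Y^0_i=n\Lambda(\xi)-(n-1)h\Lambda(\xi-d).
$$
By strict log-concavity, $\bar K(\xi-d)/\bar K(\xi)$ increases from $1$ to $\infty$ with positive derivative. So each $Y_j^0$ decreases to a nondegenerate negative minimum and then increases to $0$. Values and slopes at the atoms are close to those at $(h,d)=(1,0)$, so the edge is admissible and satisfies property 1. Let $\xi_*$ be the minimum point of $Y_e^0$.

**Step 2: a ramp.** Add $-\alpha(n+1,n)\xi$ to $\mathbf Y^0$. The slopes at the atoms become
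$$m_e=(n+1)(\alpha+\tfrac12)-nh\bar K(-d),\qquad m_i=n(\alpha+\bar K(d))-\tfrac12(n-1)h.$$
The determinant is $E/(m_em_i)$, where $E=\det\mathbf M$ and
$$
\mathbf M(\nu)=\begin{pmatrix}m_e-(n+1)L(0,\nu)&nhL(-d,\nu)\\-nL(d,\nu)&m_i+(n-1)hL(0,\nu)\end{pmatrix}.
$$
If $\alpha=0$, then $\mathbf M(0)(1,1)^T=0$. If $\alpha=d=0$, then
$$E=hF^2+\tfrac n2(h-1)\big((n-1)h-n-1\big)F.$$
At $(h,d,\alpha)=(1,0,0)$ we therefore have $E=F^2$ and $\partial_hE=F^2-nF$. A direct computation at this point gives $\partial_\alpha E(0)=n/2$.

By Weierstrass preparation, near $\nu=0$,
$$E=E_1(\nu)\,(\nu^2+b_1\nu+b_0),\qquad E_1(0)>0,$$
where $b_0,b_1$ are real, $b_0=0$ for $\alpha=0$, $\partial_\alpha b_0>0$ and $\partial_hb_1\ne0$. There are no other zeros in a fixed half-plane $\operatorname{Re}\nu\ge-\nu_0$. The equation $b_1=0$ defines $h=h(d,\alpha)$. For this $h$ and small $\alpha>0$, the zeros are $\pm ik$ with $k\asymp\sqrt\alpha$, and they cross the axis transversally as $h$ varies.

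**Step 3: the sensitivity.** Fix a small $d>0$. Adding a mass $s$ at $\xi_*$ changes $\mathbf M$, to first order, into $\mathbf M-s\,\mathbf p\,\mathbf q^T$, where
$$
\mathbf p=\big((n+1)L(-\xi_*,\nu),\ nL(d-\xi_*,\nu)\big),\qquad\mathbf q=\big((n+1)L(\xi_*,\nu),\ -nhL(\xi_*-d,\nu)\big).
$$
Thus $\Theta(\xi_*)=Z(ik)/E'(ik)$, with $Z=\mathbf q^T\operatorname{adj}(\mathbf M)\,\mathbf p$. For $\alpha=0$ and $h=h(d,0)$ we have $E=O(\nu^2)$, and so
$$
Z=(q_1+q_2y)(M_{22}p_1-M_{12}p_2)+O(\nu^2),\qquad y=-M_{21}/M_{22}.
$$
Here $y(0)=1$ and $y'(0)=-Y^0_i(d)/(n\bar K(d))<0$. At $\nu=0$ the first factor equals $-(Y_e^0)'(\xi_*)=0$, and its derivative is
$$-Y_e^0(\xi_*)-nh\bar K(\xi_*-d)\,y'(0)>0 .$$
The second factor at $\nu=0$ is
$$n\big[(n+1)\bar K(d)\bar K(-\xi_*)-nh\bar K(-d)\bar K(d-\xi_*)\big],$$
which is positive for small $d$. Hence $Z=Z_1\nu+O(\nu^2)$ with $Z_1>0$.

For small $\alpha>0$, both $h$ and the local minimum $\xi_*$ move by $O(\alpha)$. Then $Z(ik)=ikZ_1+O(\alpha)$ and $E'(ik)=2ikE_1(ik)$, so $\Theta(\xi_*)\to Z_1/(2E_1(0))>0$ as $\alpha\to0$.

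Any other point where $Y_e^0-\alpha(n+1)\xi$ has the same value as at $\xi_*$ satisfies $\xi\ge C^{-1}/\alpha$. There $(Y_e^0)'$ is exponentially small in $1/\alpha$, so the point is not critical. Fix such a small $\alpha$.

**Step 4: producing the ramp.** Replace the ramp by an excitatory atom of mass $\alpha$ at a distant point $\ell$. This adds $\alpha(n+1,n)\Lambda(\xi-\ell)$ to $\mathbf Y^0$. The added function is decreasing, so the first two atoms remain admissible. On $\xi\le\ell/2$ it equals the ramp plus a constant, up to $o(1)$ in $C^2$. On $\xi\ge\ell/2$, $\mathbf Y^0$ is negligible. So for large $\ell$ the new atom is admissible, and the statements about the level of $\xi_*$ persist.

In the determinant, the off-diagonal entries of the new row are $O(e^{-\ell^2/3})$ and those of the new column are $O(e^{\ell/2})$, uniformly in $\operatorname{Re}\nu\ge-\frac12$. Therefore $\mathcal E\to2FE/(m_em_i)$, and the same factorization holds with the test mass. Fix a large $\ell$ and smooth the edge.

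Both limits hold for complex $h$, so the transversal crossing persists at some $h_0$. By Lemma 4, the simple zero near the origin is exactly $0$. ∎

## 7. Unstable fronts: proof of Theorem 2

**The gains.** Since (4) fails, there is $k\neq0$ with $y>\tau x$, in the notation of (5). Take $k$ small if $\sigma_i^2>\tau\sigma_e^2$, and large if $\sigma_i>\sigma_e$. Choose $\tau'\in(\tau,y/x)$, put $1+G_i=\tau'(G_e-1)$ with $G_e$ large, and take $G_\times$ slightly larger than $(G_e-1)(1+G_i)$. By (2) and (5), $\mathbf J(0)$ has two negative real eigenvalues and $\det\mathbf J(k)<0$. Also $\beta:=G_e-G_\times/(1+G_i)$ lies in $(0,1)$.

In (3), take $\delta=1$, fix $0<\gamma_0<1/G_e$, and set
$$
\mathbf a=\begin{pmatrix}G_e&-1\\G_\times&-G_i\end{pmatrix},\qquad s_i(I)=I,\qquad s_e(I)=\gamma_0I+f(I/\varepsilon)\big(1+(1-\gamma_0)I\big).
$$
The function $f$, rising from $0$ to $1$, is to be found. By (2), the state $0$ has a Hurwitz symbol for every real $k$.

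The edge consisting of one excitatory unit atom has determinant $2F$. Smooth it so that $|\chi_e'|/\chi_e\to\infty$ at the right end of its support. By Lemma 4, the spectrum of $\mathbf A_0$ in some half-plane $\operatorname{Re}\nu\ge-\nu_0$ is the simple eigenvalue $0$.

**The profile.** Let $\mathbf z_0$ solve $\dot{\mathbf z}=\mathbf L_0(\mathbf a-1)\mathbf z+(1,0)$ with $\mathbf z(0)=0$. Its input $(\mathbf a\mathbf z_0)_e$ starts from $0$ with positive slope and tends to $\beta/(1-\beta)>0$. The derivative of this input is a sum of two real exponentials, so it vanishes at most once. Hence $(\mathbf a\mathbf z_0)_e\ge C^{-1}\min(t,1)$.

Replace $f(I_e/\varepsilon)$ by $\chi_e(-t/\varepsilon)$ in the profile equation, which becomes linear. With $\mathbf a$ in place of $\mathbf W_\varepsilon$, it is an ODE whose matrix is constant and Hurwitz on each side of an interval of length $O(\varepsilon)$. Choose $\gamma$ below the decay rates of these matrices. By (6), restoring $\mathbf W_\varepsilon$ is a perturbation of size $O(\varepsilon)$ for the norm $\|\dot{\mathbf z}/w\|_\infty$, so a Neumann series gives a solution.

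This solution satisfies (7) with $\eta_0=O(\sqrt\varepsilon)$, and $\mathbf z=\mathbf z_0+O(\varepsilon)$ on $t\ge0$. Lemma 5 defines $f$. Since $I_e>\varepsilon\theta_+$ for $t\ge\sqrt\varepsilon$, we have a front of (3).

**The eigenvalues.** By Lemma 5, $\varepsilon\mathbf A-\mathbf A_0\to0$ in operator norm on $X$. So on $X$ the only spectrum of $\mathbf A$ in $\operatorname{Re}\lambda\ge-\nu_0/\varepsilon$ is the simple eigenvalue $0$.

Let $\mathbf A_+$ be the limiting operator ahead of the front. Its spectrum is stable on $L^2$, and also on $X$ because $c$ is large. By (F2), there is $\lambda_0>0$ such that the symbol of $\lambda-\mathbf A_+$ is boundedly invertible on $0\le\operatorname{Im}k\le1$ whenever $\operatorname{Re}\lambda\ge-\lambda_0$.

An $L^2$ eigenfunction for such a $\lambda$ satisfies $(\lambda-\mathbf A_+)\varphi=(\mathbf A-\mathbf A_+)\varphi$. The right side vanishes for large positive $\xi$, so it lies in $L^2\cap X$. Then $\varphi\in X$ by (F1), and the same applies to generalized eigenfunctions. This proves the eigenvalue condition. The state behind the front has gains $G_e,G_i,G_\times$, so the front is unstable by Lemma 3.

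**The equilibria.** They correspond to the solutions of $s_e(I)=I/\beta$. Outside the layer $[\varepsilon\theta_-,\varepsilon\theta_+]$ these are $0$ and $\beta/(1-\beta)$. At a solution inside the layer we have $f\asymp\varepsilon$. Then $f'/f$ is large, and $s_e'\ge f'/\varepsilon>1/\beta$. So there is exactly one such solution.

Make $s_e$ bounded by lowering its slope outside a large interval, and then do the same for $s_i$ outside a still larger one. This creates no equilibrium and does not affect the front. Lemma 1 gives the required ISN. ∎

## 8. A fast pulse at a Hopf point

Let $K_e=K_i=K$ and $\tau<1$. Fix $n$ so large that $n+1-(n-1)/\tau<-2/\sqrt\tau$. Then $\mathbf B=\mathbf N\mathbf L_0$, which has determinant $1/\tau$, has eigenvalues $-\beta_2<-\beta_1<0$. Its eigenvectors can be taken with positive entries.

We use the edges of Proposition 2 and look for firing rates
$$
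s_e(I)=I+M\vartheta(I)+f_e(I/\varepsilon),\qquad s_i(I)=I+\tau f_i(I/\varepsilon).\tag{8}
$$
Here $\vartheta$ is smooth and nondecreasing, equal to $0$ below some $\iota>0$ and to $1$ above $2\iota$. We take $\delta=\hat K(k_c)$ for a large $k_c$.

At the rest state $0$ we have $\mathbf J(k)=\mathbf L_0(\hat K(k)\mathbf N-\delta)$. For real $k$, its trace is negative and $\tau\det\mathbf J=(\hat K-\delta)^2$. So $\mathbf J(k)$ is Hurwitz except at $k=\pm k_c$, where $0$ is a simple eigenvalue. The rest state is exactly at a Turing threshold.

### 8.1. The space clamped excursion

The formal limit of the profile equation as $\varepsilon\to0$ is
$$
\dot{\mathbf z}=\mathbf L_0(\mathbf I-\delta\mathbf z)+\big(M\vartheta(I_e)+\chi_e(-\infty)1_{I_e>0},\ \chi_i(-\infty)1_{I_i>0}\big),\qquad\mathbf I=\mathbf N\mathbf z .
$$
Let $\mathbf z_0$ be the solution that leaves the origin at $t=0$ into the quadrant $\mathbf I>0$.

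**Lemma 6.** There are $\iota,c_0>0$ such that the following holds for large $M$, for $\delta$ small depending on $M$, and for $h$ near $h_0$. Each $I_j$ has exactly one positive zero $t_j$. These zeros satisfy $t_e<t_i$ and stay bounded as $\delta\to0$. Both one-sided derivatives of $I_j$ at $t_j$ are at most $-c_0M$. After $t_i$, $\mathbf I$ is a sum of two decaying real exponentials, and the slower one has negative coefficients.

*Proof.* These properties are open, so we take $\delta=0$. Initially,
$$\dot{\mathbf I}=\mathbf B\mathbf I+M\vartheta(I_e)(n+1,n)+\mathbf m(-\infty).$$
While $I_i\le\tau/(4n)$, both derivatives are at least $\frac14$, and $\dot I_i\le C\dot I_e$ with $C$ independent of $M$. So for small $\iota$, $I_e$ reaches $2\iota$ within time $8\iota$, with $\mathbf I=O(1)$.

From then on, $\mathbf I/M$ converges in $C^1$, as $M\to\infty$, to the solution of $\dot{\mathbf I}=\mathbf B\mathbf I+(n+1,n)$ starting at $0$. That solution tends to $(-1,0)$. Its second component is a positive multiple of $e^{-\beta_1t}-e^{-\beta_2t}$. Its first component starts upward and has at most one critical point. So the solution meets $I_e=0$ once more, transversally, at a point $(0,y)$ with $y>0$.

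Switching off $\vartheta$ only decreases $\dot I_e$. The layer $0\le I_e\le2\iota$ is therefore crossed with $\dot I_e\le-c_0M$, in time $O(1/M)$.

Afterwards $\mathbf I/M$ is close to $e^{t\mathbf B}(0,y)$, whose first component is a negative multiple of $e^{-\beta_1t}-e^{-\beta_2t}$. Its slow part thus has two negative entries, and its second component has exactly one zero, which is simple. Finally, a sum of two real exponentials that is negative initially and at infinity stays negative. ∎

### 8.2. The pulse

**Proposition 3.** For suitable $M,k_c,\varepsilon,f_e,f_i$, equation (3) with (8) has a pulse $\bar{\mathbf v}\in L^2\cap X$, of speed $c=1/\varepsilon$, with the following properties.

- **(P1)** On $X$, the spectrum of $\mathbf A$ in some half-plane $\operatorname{Re}\lambda\ge-\lambda_0$, with $\lambda_0>0$, consists of simple eigenvalues $0,\pm i\omega$. The resolvent is bounded there away from these points. Moreover $2ck_c\notin\omega\mathbb Z$.
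- **(P2)** On $0\le\operatorname{Im}k\le1$, the matrix $ick+\mathbf J(k)$ is Hurwitz except at $k=\pm k_c$, uniformly away from these points.
- **(P3)** The equation $\mathbf A\varphi=ick_c\varphi$ has no nonzero solution $\varphi=e^{ik_c\xi}\mathbf r$ with $\mathbf r'\in L^1$ and $\mathbf r(-\infty)=0$.
- **(P4)** The input $I_e=(\mathbf W\bar{\mathbf v})_e$ has a nondegenerate local minimum $\xi_*$ at a level $I_*>\varepsilon\theta_-$. All other points of this level are noncritical. For the eigenvalue $i\omega$, we have $\operatorname{Re}\Theta(\xi_*)\ne0$.

*Proof.* We choose the constants in the following order. First $M$ is large. Then $k_c$ is large, with $2k_c\notin k_0\mathbb Z$. Then $[h_-,h_+]$ is a short interval around $h_0$, and finally $\varepsilon$ is small. We write $\chi^h$ for the function $\chi$ of the edge with parameter $h$.

**Step 1: existence.** Take $\gamma$ below the decay rates of $\mathbf J(0)$. Let $\mathcal C$ be the set of Lipschitz functions satisfying (7) for $\chi^{h_0}$. It is convex and compact for the uniform norm. Take the interval so short that $|\chi^h-\chi^{h_0}|\le\eta_0/2$.

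Given $\tilde{\mathbf z}\in\mathcal C$ and $h$, define $f_e,f_i$ by Lemma 5, multiplying $f_i$ by $h/h_0$. Put $\mathbf e=\mathbf W_\varepsilon\tilde{\mathbf z}-\mathbf N\tilde{\mathbf z}$, which is $O(\varepsilon w)$ by (6). Let $\mathbf z$ be the solution, with $\mathbf z(-\infty)=0$, of
$$
\dot{\mathbf z}=\mathbf L_0(\mathbf I-\delta\mathbf z)+
\begin{cases}\chi^h(-t/\varepsilon),&t\le\sqrt\varepsilon,\\
\big(M\vartheta(I_e)+f_e(I_e/\varepsilon),\,f_i(I_i/\varepsilon)\big),&t>\sqrt\varepsilon,\end{cases}
\qquad\mathbf I=\mathbf N\mathbf z+\mathbf e .
$$
For $t\le0$ we have $\mathbf z=O(\varepsilon w)$. For $0\le t\le2\sqrt\varepsilon$ we have $\mathbf I=t\,\mathbf m(-\infty)+O(\varepsilon)$, so both $f_j$ are saturated after time $\sqrt\varepsilon$. Consequently $\dot{\mathbf z}-\chi^h(-t/\varepsilon)=O(\sqrt\varepsilon)$ on $t\le2\sqrt\varepsilon$.

Near $t_j$, Lemma 6 gives $(\mathbf N\dot{\mathbf z})_j\le-\frac34c_0M$, whatever the value of $f_j$. Each transition therefore lasts a time $O(\varepsilon)$. By Gronwall's lemma, $\mathbf z=\mathbf z_0+O(\varepsilon)$ on bounded intervals of $t\ge0$.

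After time $t_i+1$ the equation is linear as long as $\mathbf I<\varepsilon\theta_-$. There $\mathbf I$ is a free solution with negative components, plus $O(\varepsilon e^{-\gamma t})$. For small $\varepsilon$, the inequality $\mathbf I<\varepsilon\theta_-$ thus persists for all time, and $\mathbf z\to0$.

It follows that $|\dot{\mathbf z}|\le(C_1+o(1))w$, with $C_1$ independent of $C_0$. With $C_0=C_1+1$, we have a continuous map $(\tilde{\mathbf z},h)\mapsto\mathbf z$ from $\mathcal C\times[h_-,h_+]$ to $\mathcal C$. By the continuation form of Schauder's theorem [18], there is a connected set of fixed points meeting both $h=h_-$ and $h=h_+$. Every fixed point is a pulse of (3).

**Step 2: the spectrum on $X$.** Write $\varepsilon\mathbf A=\partial+\mathbf Q\mathbf W-\varepsilon\delta\mathbf L_0$, with $\mathbf Q=\varepsilon\mathbf L_0\operatorname{diag}\mathbf s'(\mathbf W\bar{\mathbf v})$. By Lemma 5,
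$$\mathbf Q=\mathbf Q_0+\mathbf Q^b+o(1)\quad\text{in }L^\infty,$$
where $\mathbf Q^b$ collects the terms $f_j'(I_j/\varepsilon)$ near the times $t_e,t_i$. Near these times, $\dot I_j=(\mathbf W_\varepsilon\dot{\mathbf z})_j\le-c_0M/2$. Hence $\|\mathbf Q^b\|_{L^1(d\xi)}\le C/M$ and $\|\mathbf Q^b\|_\infty\le C$, with $C$ depending only on the edge and $c_0$.

Since $e^\xi|\mathbf W\varphi(\xi)|\le C\|\varphi\|_X$, the operator $\mathbf Q^b\mathbf W$ has norm $O(M^{-1/2})$ on $X$. By Lemma 4, for large $M$ the spectrum of $\varepsilon\mathbf A$ in $\operatorname{Re}\nu\ge-\nu_0$ consists of three simple eigenvalues, with a bounded resolvent away from them. One of them is $0$.

The support of $\mathbf Q^b$ escapes to $-\infty$ as $\varepsilon\to0$. So $\mathbf Q^b\mathbf W$ and its adjoint tend strongly to zero, and the resolvents and their adjoints converge strongly. The three eigenvalues, their eigenfunctions and their adjoint eigenfunctions therefore converge to those of $\mathbf A_0$.

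In particular, the real part of the complex pair has opposite signs at $h_-$ and $h_+$. It is continuous on the connected set of fixed points, so it vanishes at one of them. For this pulse $\omega/c$ is close to $k_0$, which gives (P1).

Property (P4) follows from Proposition 2 and Lemma 5. Indeed, away from the edge the level $I_*$ is met only near $t_e$, and there transversally. Property (P2) follows from (F2), because $c$ is large.

**Step 3: the critical mode.** We prove (P3). Let $K^c(z)=K(z)e^{-ik_cz}$, whose integral is $\delta$, and let $\Omega(z)=\int_{-\infty}^zK^c-\delta1_{z>0}$. Then $K^c*\mathbf r=\delta\mathbf r+\Omega*\mathbf r'$. Integration by parts gives $|\Omega|\le2K/k_c$. The equation for $\mathbf r$ is
$$
-\mathbf r'=\varepsilon\delta\,\mathbf L_0(\mathbf N-1)\mathbf r+\mathbf b,\qquad
\mathbf b=\delta(\mathbf Q-\varepsilon\mathbf L_0)\mathbf N\mathbf r+\mathbf Q\mathbf N\,\Omega*\mathbf r'.
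$$
We have $\|\mathbf Q\|_\infty\le C$ and $\|\mathbf Q-\varepsilon\mathbf L_0\|_{L^1}\le C(M)$, uniformly in $\delta$ once $\varepsilon$ is small. Also $\|\mathbf r\|_\infty\le\|\mathbf r'\|_1$. Therefore
$$\|\mathbf b\|_1\le C\big(\delta\,C(M)+k_c^{-1}\big)\|\mathbf r'\|_1 .$$

The fixed matrix $\mathbf L_0(\mathbf N-1)$ has eigenvalues $0$ and $-n(\tau^{-1}-1)<0$. Along the first eigenvector, $r_0'=-b_0$. Along the second, boundedness forces $r_1(\xi)=\int_\xi^\infty e^{-\kappa(\zeta-\xi)}b_1(\zeta)\,d\zeta$, with $\kappa=\varepsilon\delta n(\tau^{-1}-1)$. This gives $\|r_1'\|_1\le2\|b_1\|_1$. So $\|\mathbf r'\|_1\le C\|\mathbf b\|_1$, and for large $k_c$ we conclude that $\mathbf r=0$. ∎

## 9. Modulated pulses

Fix the pulse of Proposition 3, and let $r=\varepsilon\theta_-$. We replace $s_e$ by
$$s_e(I)+qI+\zeta(I),\qquad\zeta\in C_c^\infty((r,\infty)),\tag{9}$$
with $q$ and $\|\zeta\|_{C^2}$ small. Write the new rate as $\mathbf s(\mathbf I)=\mathbf s'(0)\mathbf I+\mathbf n(\mathbf I)$, so that $\mathbf n$ vanishes for $|\mathbf I|\le r$. The new symbol satisfies
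$$\tau\det\mathbf J(k)=(\hat K-\delta)^2+q\hat K\big(\hat K-(n+1)\delta\big).\tag{10}$$

Choose $R$ such that $|\mathbf W\bar{\mathbf v}|<r/2$ for $|\xi|\ge R-1$, and define the localized vector field
$$\mathcal F(\mathbf v)=\mathbf J\mathbf v+1_{[-R,R]}\,\mathbf L_0\,\mathbf n(\mathbf W\mathbf v).$$
For $\mathbf v$ near $\bar{\mathbf v}$ in $X$, the second term is a smooth function supported inside $(-R,R)$. So $\mathcal F$ is smooth on such a neighborhood and commutes with small translations.

### 9.1. From the weighted space to $L^2$

**Lemma 7.** There is $\rho_1<1$ with the following property. Let $q$, $\|\zeta\|_{C^2}$, $\bar c-c$ and $T-2\pi/\omega$ be small. Let $\tilde{\mathbf v}$ be a $T$-periodic solution of $\mathbf v_t=\bar c\partial\mathbf v+\mathcal F(\mathbf v)$ that stays close to $\bar{\mathbf v}$ in $X$. Then $\tilde{\mathbf v}$ is a pulse of (3), with all derivatives in $L^2$. Moreover, every generalized eigenfunction of $\mathbf S$ in $L^2$ whose eigenvalue satisfies $|z|\ge\rho_1$ belongs to $X$.

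*Proof.* Let $\mathbf A_\infty=\bar c\partial+\mathbf J$, and let $\mathbf S_\infty=e^{T\mathbf A_\infty}$, with symbol $\hat{\mathbf S}(k)$. Put $z_c=e^{2\pi ick_c/\omega}$, which is not real by (P1).

At the unperturbed parameters, (P2) shows that $\hat{\mathbf S}(k)$ has spectral radius less than one on $0\le\operatorname{Im}k\le1$, except at $\pm k_c$. At $k_c$ it has the simple eigenvalue $z_c$, whose derivative in $k$ is $icTz_c\ne0$. Choose $\eta>0$ such that $z_c-\hat{\mathbf S}(k)$ is singular only at $k_c$ in the strip $-\eta\le\operatorname{Im}k\le1$. For every small disk $D$ around $z_c$, there is then $\rho_1<1$ such that the following hold for nearby parameters.

- If $|z|\ge\rho_1$ and $z\notin D\cup\bar D$, then $(z-\hat{\mathbf S})^{-1}$ is bounded and analytic on $0\le\operatorname{Im}k\le1$.
- If $z\in D$, then $(z-\hat{\mathbf S})^{-1}$ has exactly one pole in $-\eta\le\operatorname{Im}k\le1$. This pole is simple and close to $k_c$, and the symbol is bounded away from it.

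By periodicity,
$$(1-\mathbf S_\infty)\tilde{\mathbf v}(0)=\int_0^Te^{(T-t)\mathbf A_\infty}1_{[-R,R]}\mathbf L_0\mathbf n(\mathbf W\tilde{\mathbf v})\,dt .$$
The right side lies in every $X_a$, with all its derivatives. Apply (F1) with $z=1$. It shows that $\tilde{\mathbf v}(t)$ lies in every $H^m$, and that it is close to $\bar{\mathbf v}$ in $L^2$ uniformly in $t$. Then $|\mathbf W\tilde{\mathbf v}|<r$ for $|\xi|\ge R-1$, so the cutoff is inactive and $\tilde{\mathbf v}$ solves (3). Time regularity follows from the equation.

Next, $\mathbf S=\mathbf S_\infty+\mathbf C$, where
$$\mathbf C=\int_0^Te^{(T-t)\mathbf A_\infty}\mathbf L_0\mathbf n'(\mathbf W\tilde{\mathbf v})\,\mathbf W\mathbf U(t,0)\,dt$$
maps each $X_a$ into each $X_b$. An $L^2$ eigenfunction satisfies $\hat\varphi=(z-\hat{\mathbf S})^{-1}\widehat{\mathbf C\varphi}$. If $|z|\geq\rho_1$ and $z\notin D\cup\bar D$, then $\varphi\in X$ by (F1). By induction the same holds for generalized eigenfunctions.

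If $z\in D$, then $\hat\varphi$ has at most one pole in the strip. This pole is not real, because $\hat\varphi\in L^2$. So $\varphi\in X_1$ or $\varphi\in X_{-\eta}$. By conjugation, it remains to show that $\mathbf S$ has no eigenvalue in $D$ on either space, when $D$ and the perturbation are small.

Suppose otherwise. There are then perturbations tending to zero, eigenvalues $z_m\to z_c$, and normalized eigenfunctions $\varphi_m$ in one space $X_a$, with $a\in\{1,-\eta\}$. The functions $\mathbf W\mathbf U_m(t,0)\varphi_m$ are bounded and equicontinuous for $|\xi|\le R$ and bounded $t$. So $\mathbf C_m\varphi_m$ converges along a subsequence. The operators $(z_m-\mathbf S_{\infty,m})^{-1}$ are uniformly bounded on $X_a$ and converge strongly. Hence $\varphi_m$ converges to an eigenfunction of $e^{2\pi\mathbf A/\omega}$ for $z_c$.

By the spectral mapping theorem for the point spectrum [16], $\mathbf A$ has an eigenfunction $\varphi\in X_a$ with eigenvalue $\lambda=i(ck_c+j\omega)$ for some $j\in\mathbb Z$. For $a=1$ this contradicts (P1).

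For $a=-\eta$, the function $(\lambda-\mathbf A_\infty)\varphi$ is compactly supported. The symbol of $\lambda-\mathbf A_\infty$ is singular in the strip only if $j=0$, and then only at $k_c$. If $j\ne0$, (F1) gives $\varphi\in X$, which again contradicts (P1). If $j=0$, then $\varphi$ is a constant vector times $e^{ik_c\xi}$ plus an element of $X$. It also lies in $X_{-\eta}$, and the equation gives the same information on $\varphi'$. This contradicts (P3). ∎

### 9.2. A supercritical Hopf bifurcation

Let $\psi_0$ be the null function of the transpose of $\mathbf A$. Following [1], we freeze the wave and use its position $s$ as time:
$$
\mathbf v_s=\partial\mathbf v+\frac{\mathcal F(\mathbf v)}{\lambda(\mathbf v)},\qquad
\lambda(\mathbf v)=-\frac{\langle\psi_0,\mathcal F(\mathbf v)\rangle}{\langle\psi_0,\partial\mathbf v\rangle},\qquad\langle\psi_0,\mathbf v-\bar{\mathbf v}\rangle=0.\tag{11}
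$$
After an integration by parts in the denominator, $\lambda$ is smooth near $\bar{\mathbf v}$ in $X$, with $\lambda(\bar{\mathbf v})=c$. So (11) is a smooth semilinear equation on a hyperplane. Its unperturbed linearization is the restriction of $\mathbf A/c$.

By (P1) and the Gearhart–Prüss theorem [16], the linearized flow decays exponentially on the complement of the two critical modes. Equation (11) therefore has an attracting two-dimensional center manifold [19]. Under (9), the equilibrium persists by the implicit function theorem, with critical eigenvalues $\nu,\bar\nu$.

When $\operatorname{Re}\nu=0$, write (11) as $\mathbf v_s=\partial\mathbf v+\mathcal G(\mathbf v)$. The first Lyapunov coefficient [20] is a positive multiple of
$$\operatorname{Re}\langle\psi,d^3\mathcal G(\varphi,\varphi,\bar\varphi)\rangle+O(1).\tag{12}$$
The remainder involves only $d^2\mathcal G$ and the resolvents at $0$ and $2\nu$. It is bounded for $\zeta$ in a small $C^2$ ball.

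**Lemma 8.** Let $q=0$. There is a family $\zeta_p$, arbitrarily small in $C^2$, and a value of $p$ at which $\operatorname{Re}\nu=0$, $\partial_p\operatorname{Re}\nu\ne0$, and the first Lyapunov coefficient is negative.

*Proof.* Take $0\le g\in C_c^\infty((0,\infty))$, with $g\ne0$. Integration by parts gives
$$\int_{\mathbb R}g'(y^2)\,dy=\tfrac12\int g(x)x^{-3/2}dx>0,\qquad\int_{\mathbb R}g'''(y^2)\,dy=\tfrac{15}8\int g(x)x^{-7/2}dx>0 .$$
Put $g_\rho(I)=g((I-I_*)/\rho)$ and $b=I_e''(\xi_*)/2$. By (P4), for any continuous $\Phi$ and for $l=1,3$,
$$
\int g^{(l)}\Big(\frac{I_e-I_*}\rho\Big)\Phi\,d\xi=\sqrt{\rho/b}\,\Big(\Phi(\xi_*)\int g^{(l)}(y^2)\,dy+o(1)\Big)\qquad(\rho\to0).\tag{13}
$$
Indeed, the noncritical points of the level contribute only $O(\rho)$. The formula remains true if $I_e$ is changed by $o(\rho)$ and $\Phi$ by $o(1)$.

First take $\zeta=pg_{\rho_0}$. The derivatives in $p$ of the profile and the speed are bounded uniformly in $\rho_0$. So at $p=0$,
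$$\partial_p\nu=c^{-1}\int g_{\rho_0}'(I_e)\,\Theta\,d\xi+O(1).$$
By (13) and (P4), the real part is nonzero for small $\rho_0$. Fix such a $\rho_0$.

Now take $\zeta_p=pg_{\rho_0}\pm\rho^{9/4}g_\rho$. The new term is $O(\rho^{5/4})$ in $C^1$ and $O(\rho^{1/4})$ in $C^2$. Hence $\operatorname{Re}\nu$ vanishes at some $p=O(\rho^{5/4})$, with $\partial_p\operatorname{Re}\nu\ne0$. On $[-R,R]$, the input $I_e$ has moved by $O(\rho^{5/4})=o(\rho)$.

We have $d^3\mathcal G=\lambda^{-1}d^3\mathcal F+\mathcal F\,d^3(\lambda^{-1})+O(1)$. At the equilibrium, $\mathcal F$ is a multiple of the translation mode, which $\psi$ annihilates. By (13), the quantity (12) equals
$$
\pm\frac{\rho^{-1/4}}{c\sqrt b}\Big(|(\mathbf W\varphi)_e(\xi_*)|^2\operatorname{Re}\Theta(\xi_*)\int g'''(y^2)\,dy+o(1)\Big).
$$
The leading coefficient is nonzero by (P4). For small $\rho$, one choice of sign makes this negative. ∎

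### 9.3. Proof of Theorem 3

Fix the family of Lemma 8 and a small $q>0$. By the Hopf theorem [20], there is a curve in the $(p,q)$ plane on one side of which the equilibrium of (11) is linearly stable. On the other side there is a small periodic orbit $\mathbf v(s)$, of period $\mathcal L$. Its monodromy operator has $1$ as a simple eigenvalue, and the rest of its spectrum lies inside the unit disk.

**The modulated pulse.** Put $t(s)=\int_0^s\lambda(\mathbf v)^{-1}$, $T=t(\mathcal L)$ and $\bar c=\mathcal L/T$. Define
$$\tilde{\mathbf v}(\xi,t(s))=\mathbf v(\xi+\bar c\,t(s)-s,\ s).$$
The shift $\bar c\,t(s)-s$ is small and periodic. So $\tilde{\mathbf v}$ satisfies the assumptions of Lemma 7 and is a pulse of (3). The functions $\partial\tilde{\mathbf v}$ and $\partial_t\tilde{\mathbf v}$ are independent, since otherwise $\mathbf v$ would be an equilibrium of (11).

**Its eigenvalues.** The same change of variables shows that $\mathbf S$ is the period map of
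$$\mathbf h_s=\partial\mathbf h+\lambda^{-1}d\mathcal F(\mathbf v)\,\mathbf h .$$
Because $\mathcal F$ commutes with small translations, $\mathcal F(\mathbf v(s))$ is a periodic solution of this equation. It is transversal to the hyperplane in (11). The variational equation of (11) differs from the equation above only by a scalar multiple of $\mathcal F(\mathbf v(s))$. Its monodromy operator is therefore the operator induced by $\mathbf S$ on $X/\operatorname{span}\mathcal F(\mathbf v(0))$.

It follows that, on $X$, the eigenvalue $1$ of $\mathbf S$ has algebraic multiplicity two, and the rest of the spectrum is a compact subset of the open unit disk. The two eigenfunctions $\partial\tilde{\mathbf v}(0)$ and $\partial_t\tilde{\mathbf v}(0)$ lie in $L^2$. Lemma 7 now gives the eigenvalue condition on $L^2$.

On the other side of the Hopf curve, Lemma 7 with $T=2\pi/\omega$ gives the eigenvalue condition for the traveling pulse.

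**Instability.** By (10), $\tau\det\mathbf J(k_c)=-nq\delta^2<0$. Both pulses are unstable by Lemma 3. The rest state is clamped stable, and its gain $G_e=(1+q)(n+1)/\delta$ exceeds one.

**The equilibria.** These solve $\mathbf s(\mathbf I)=\delta\mathbf N^{-1}\mathbf I$, that is,
$$
I_i=\Phi(I_e):=\frac{s_e(I_e)+\delta(n-1)I_e}{\delta n},\qquad\Gamma(I_e):=s_i(\Phi)-\delta(n+1)\Phi+\delta nI_e=0 .
$$
We have $\Gamma'=\delta n-(\delta(n+1)-s_i')\Phi'$. This is positive wherever $s_i'\ge\delta(n+1)$, and also wherever $s_e'<\delta/(n+1)$. So far $s_i'\ge1$, and the rest state is the only equilibrium.

We now make $s_e,s_i$ bounded by changing them far outside the range of the pulse. On the right, lower $s_e'$ below $\delta/(n+1)$ first, and lower $s_i'$ only further out. This keeps $\Gamma'>0$.

Moving to the left, first let $s_i'$ decrease monotonically and integrably to zero, keeping $s_e'=1+q$. Then $\Gamma'$ changes sign once, so $\Gamma$ has one more zero and becomes positive. Next lower $s_e'$ below $\delta/(n+1)$, over an interval so short that $\Gamma$ stays positive on it. Further left, $\Gamma'>0$ and $\Gamma\to-\infty$, which gives one last zero. There $G_e<1$, so this equilibrium is clamped stable by (2).

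There are thus exactly three equilibria. Since $u=s_e(I_e)/\delta$ increases with $I_e$, the rest state is $\mathbf u_3$. Lemma 1 completes the proof. ∎

**Remark.** For small $q<0$, (10) shows that $\mathbf J(k)$ is Hurwitz for all real $k$. The same construction, together with Proposition 1, then gives a *stable* modulated pulse. So for equal Gaussian kernels, some ISN has a stable modulated pulse however small $\tau$ is.

## 10. Discussion

For Gaussian kernels and clamped stable limits, condition (4) is exactly the range in which the eigenvalue criterion of [1] holds for the traveling waves of every network. For equal widths, it is also the exact range for modulated pulses. Outside this range, a computation of eigenvalues should be accompanied by the check, through (2), that $\mathbf J(k)$ is Hurwitz at both limits. By Proposition 1, this check is enough.

The reference parameters of [1], namely $\sigma_e=\sigma_i$ and $\tau=0.82$, lie outside (4). We do not claim that the pulses computed there are unstable, since these travel on the low activity state.

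Two questions remain open. Our firing rates have several steep parts, and we have no counterexample with the logistic rate. For unequal widths violating (4), we have constructed unstable fronts satisfying the eigenvalue condition, but no modulated wave of this kind.
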